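# Soft Constraints in Tuple-Independent Representations of Infinite Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a countable probabilistic database (PDB) *representable* if it is a first-order view of a tuple-independent PDB. Carmeli, Grohe, Lindner and Standke proved that representability survives conditioning on hard first-order constraints. We ask whether it survives *soft* constraints. These, as in Markov logic, multiply the probability of a world by a fixed factor for every answer to a first-order formula. The usual reduction from soft to hard constraints fails over an infinite domain.

We show that finitely many penalties (factors below one) always preserve representability. For rewards, the answer depends on arity. Suppose that the underlying tuple-independent PDB has at most $r$ attributes per relation, not counting tuple identifiers. If the partition function is finite in a neighbourhood of $r\theta$, then the vector $\theta$ of logarithmic weights defines a representable PDB. In this setting the factor $r$ is optimal: for every $r\ge1$, some single constraint over such a PDB defines a distribution exactly for $\theta\le r$, and a representable one exactly for $\theta<1$.

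## 1 Introduction

A probabilistic database (PDB) describes uncertain data by a distribution on finite database instances. In the basic model, the *tuple-independent* PDB (TI-PDB), facts occur independently, and correlations are added by views or constraints. If there are infinitely many possible facts, their probabilities must have a finite sum [8]. This requirement limits what can be represented. Every finite PDB is a first-order view of a TI-PDB [16], but some countable PDBs are not [8]. Carmeli, Grohe, Lindner and Standke [4] studied the class $\mathsf{FO(TI)}$ of those that are, and proved that it is closed under conditioning on first-order sentences.

Constraints on real data often have exceptions. To express that the first attribute of $R$ is *usually* a key, one takes the formula
$$\varphi(x,y,y')=R(x,y)\wedge R(x,y')\wedge y\ne y',$$
multiplies the probability of every instance $D$ by $2^{\theta|\varphi(D)|}$ for some $\theta<0$, and renormalizes. This is a *soft constraint* in the sense of Markov logic [13]. We call it a *penalty* if $\theta<0$ and a *reward* if $\theta>0$. The normalizing constant $Z(\theta)$ is the *partition function*.

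Over a finite domain, soft constraints reduce to hard ones. For each tuple of values, one adds an independent fact of a fixed probability and ties it to $\varphi$ by a hard constraint [10, 17]. Over an infinite domain, the probabilities of these new facts have an infinite sum. This leads to our question: *is $\mathsf{FO(TI)}$ closed under soft constraints?*

For penalties, the answer is yes, for all first-order formulae and without any assumption on the decay of the probabilities (Theorem 5.1).

For rewards, the answer is no, and the range of safe weights is governed by arity. Say that a TI-PDB has *width at most $r$* if each relation has at most $r$ attributes besides an optional tuple identifier. We prove the following.

- Over any first-order view of such a PDB, finitely many soft constraints with weight vector $\theta$ give a PDB in $\mathsf{FO(TI)}$ whenever $Z$ is finite in a neighbourhood of $r\theta$. The weights may have mixed signs (Theorem 5.2).
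- For every $r\ge1$, there is a soft constraint over a TI-PDB of width at most $r$ such that $Z(r)<\infty$, but no weight in $[1,r]$ gives a PDB in $\mathsf{FO(TI)}$. For $r\geq 2$, the example uses tuple identifiers (Theorem 3.1).

Thus a single reward is always representable below $1/r$ of the weight at which its partition function starts to diverge, and this fraction cannot be improved.

The intuition for the factor $r$ is as follows. A fact can share $r$ values with other facts, and a reward can repay the improbability of all $r$ coincidences before $Z$ diverges. A representation can make coincidences likely by storing several facts in one wider fact. In a locally tree-like instance, groups of bounded size capture only about one coincidence per fact. The main work is to show that, in an amortized sense, this much can always be captured, and that it can be done with exactly the right probabilities.

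**Related Work.** Infinite TI-PDBs were introduced by Grohe and Lindner [8]. The closest work to ours is [4]. We use its conditioning theorem, and we borrow three ideas from its Lemmas 3.10 and 5.1: covering the active domain by facts, packing several facts into one, and checking completeness with pointers. Its sufficient criterion for representability does not settle our question, since that criterion already fails for some TI-PDBs [4, Example 5.9].

The translations of Markov logic into TI-PDBs in [10, 17] concern finite domains. De Sa et al. [5] place penalties on finitely many independent random tuples with countable ranges. Such PDBs have bounded instance size and are therefore representable by [4]. Singla and Domingos [15] define Markov logic on infinite domains through Gibbs measures, whose worlds may be infinite. Koponen [11] studies limits over growing finite domains. Neither considers views over TI-PDBs.

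Our proofs also use several classical tools. These are polylogarithmic counting in first-order logic [1, 6], hypergraphs of large girth [7], Kruskal's algorithm [12] and Baker's layering technique [3]. One step resembles the extraction of a kernel in proofs of the sunflower lemma [2].

**Paper Outline.** Section 2 fixes the definitions. Section 3 contains the negative result. In Section 4, we show how a representation can count the answers to a formula. Section 5 applies this to penalties and then to arbitrary weights. Section 6 lists what remains open.

## 2 Preliminaries

Logarithms have base 2, and $[q]=\{1,\dots,q\}$. For a vector $x$ of non-negative integers, $|x|$ is the sum of its entries. The all-ones vector is $\mathbf 1$.

### 2.1 Probabilistic Databases

We use the setting of [4]. Schemas are finite, the universe is countably infinite, and instances are finite sets of facts. First-order (FO) formulae may contain constants and are evaluated under the active domain semantics. An FO-view has one formula for each output relation.

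A *PDB* is a probability distribution on the instances of a schema. It is a *TI-PDB* if the events $f\in D$ are independent, and we write $p_f$ for their probabilities. The class $\mathsf{FO(TI)}$ consists of the images of TI-PDBs under FO-views. It is closed under FO-views.

**Theorem 2.1** ([8, Theorem 4.8], [4, Proposition 3.7 and Theorem 4.1]).

1. *A TI-PDB with marginals $(p_f)$ exists if and only if $\sum_f p_f<\infty$.*
2. *In a PDB from $\mathsf{FO(TI)}$, all moments of the instance size are finite.*
3. *Conditioning a TI-PDB on an FO-sentence of positive probability and then applying an FO-view yields a PDB in $\mathsf{FO(TI)}$.*

If all $p_f<1$, we describe a TI-PDB by the *weights* $w_f=p_f/(1-p_f)$. Then $P(D)=P(\emptyset)\,w(D)$, where $w(D)=\prod_{f\in D}w_f$ and $P(\emptyset)>0$. Every summable family of non-negative weights arises in this way. Part 3 therefore takes the following form.

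**Observation 2.2.** *Let $\mathcal D$ be a PDB. Suppose that there are summable fact weights $w$, an FO-sentence $\chi$, an FO-view $\Phi$ and $\kappa>0$ such that for all $D$,*
$$\sum_{J\models\chi,\ \Phi(J)=D}w(J)=\kappa P_{\mathcal D}(D).$$
*Then $\mathcal D\in\mathsf{FO(TI)}$.*

**Definition 2.3** (Width). Let $r\ge1$. A TI-PDB has *width at most $r$* if it arises from a TI-PDB with arities at most $r$ by appending an *identifier* attribute to some (possibly none) of the relations. In this attribute, each possible fact receives a value that occurs nowhere else in the PDB. The other attributes and their values are called *ordinary*.

In particular, a possible fact is determined by its relation symbol and its ordinary values.

### 2.2 Soft Constraints

**Definition 2.4** (Networks). A *network* $\mathcal M$ over a PDB $\mathcal D$ consists of an FO-sentence $\psi$ of positive probability (the *hard constraint*) and FO-formulae $\varphi_1,\dots,\varphi_s$ (the *soft constraints*). Let $\#(D)=(|\varphi_1(D)|,\dots,|\varphi_s(D)|)$. For $\theta\in\mathbb R^s$, put
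$$Z(\theta)=\sum_{D\models\psi}P_{\mathcal D}(D)\,2^{\theta\cdot\#(D)}.$$
If $Z(\theta)<\infty$, then $\mathcal M_\theta$ is the PDB in which each $D\models\psi$ has probability $P_{\mathcal D}(D)\,2^{\theta\cdot\#(D)}/Z(\theta)$.

The function $Z$ is monotone. Hence it is finite near $r\theta$ if and only if $Z(r\theta+\varepsilon\mathbf 1)<\infty$ for some $\varepsilon>0$. In that case $Z(\theta)\le Z(r\theta)^{1/r}<\infty$, by Jensen's inequality.

**Lemma 2.5.** *Let $\mathcal M$ be a network over $\Phi(\mathcal I)$, where $\Phi$ is an FO-view and $\mathcal I$ is a TI-PDB of width at most $r$. There is a network $\mathcal M'$ over a TI-PDB of width at most $r$ with all marginals below 1, whose partition function is a positive multiple of $Z$, such that $\mathcal M_\theta=\Phi(\mathcal M'_\theta)$ whenever $Z(\theta)<\infty$.*

*Proof.* Substitute the formulae of $\Phi$ into the constraints, relativizing every variable to the active domain over which it originally ranged. Then give probability $1/2$ to the finitely many facts of probability 1, and require their presence in the hard constraint. ∎

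### 2.3 First-Order Logic with Arithmetic

Consider the structures $(\{0,\dots,K-1\},<,+,\times)$, where $+$ and $\times$ are ternary relations. The formulae in the next theorem do not depend on $K$.

**Theorem 2.6** (see [9, 14] for part 1 and [1, 6, 14] for part 2).

1. *For fixed $e$, the order, addition, multiplication and the relation $y=2^x$ on numbers below $K^e$, written as $e$-tuples of digits, are FO-definable.*
2. *For fixed $k$, there is an FO-formula $\mathrm{count}(z)$ with an additional unary predicate $X$ such that, for all $X$ and all elements $z\le(\log K)^k$, it holds if and only if $|X|=z$.*

By part 1, part 2 also applies to sets of $e$-tuples.

## 3 Limitations under Rewards

In this section, we show that a reward can destroy representability long before the partition function diverges.

**Theorem 3.1.** *For every $r\ge1$, there is a network over a TI-PDB of width at most $r$, with one soft constraint and a trivial hard constraint, such that*

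1. *$Z(\theta)<\infty$ if and only if $\theta\le r$, and*
2. *$\mathcal M_\theta\notin\mathsf{FO(TI)}$ for all $\theta\in[1,r]$.*

### 3.1 Width One

For $r=1$, it suffices to make the expected instance size infinite.

*Proof of Theorem 3.1 for $r=1$.* For $i\ge1$, give $R(i)$ the weight $2^{1-2i}c_i$, where $c_i=(i/(i+1))^2$. Let $\varphi(x,y)=R(x)\wedge R(y)$.

Consider $D=\{R(i_1),\dots,R(i_n)\}$ with $i_1<\dots<i_n$, and put $d_j=i_j-j$. Since $c_{i+1}\le2c_i$ and $c_1\cdots c_n=(n+1)^{-2}$, we have
$$w(D)\,2^{n^2}=4^{-\sum_j d_j}\prod_jc_{i_j}\le2^{-\sum_j d_j}(n+1)^{-2},$$
with equality if all $d_j$ vanish. The sum of $2^{-\sum_j d_j}$ over all $0\le d_1\le\dots\le d_n$ is $\prod_{j\le n}(1-2^{-j})^{-1}<4$.

So at $\theta=1$, the instances of size $n$ contribute $\Theta((n+1)^{-2})$ to $Z$. This gives part 1. It also shows that $\mathcal M_1$ has infinite expected size, and part 2 follows from Theorem 2.1. ∎

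### 3.2 Larger Width

We need locally tree-like hypergraphs of large average degree. They come from the standard deletion argument (cf. [7]).

**Lemma 3.2.** *For $r\ge2$ and $k\ge1$, there is an $r$-uniform hypergraph with $v\geq 1$ vertices and $n\ge kv$ edges in which any $j$ edges, $1\le j\le k$, cover at least $(r-1)j+1$ vertices.*

*Proof.* Choose each $r$-set independently with probability $p=v^{-(r-1)+1/(2k)}$. The expected number of edges is $\Theta(v^{1+1/(2k)})$. For $j\le k$, the expected number of sets of $j$ edges that cover at most $(r-1)j$ vertices is $O(v^{(r-1)j}p^j)=O(\sqrt v)$. Take $v$ large and delete one edge from each such set. ∎

We will reward the instances that describe an assignment of values to the vertices and contain one matching fact per edge. Any representation has to produce the identifiers of these facts. By Lemma 3.2, it gains little from storing boundedly many of them together.

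*Proof of Theorem 3.1 for $r\ge2$.* The TI-PDB has one component for each $k\ge1$, and different components use disjoint elements. We omit the index $k$ from the notation.

Let $(V,H)$ be the hypergraph from Lemma 3.2, with $v$ vertices and $n$ edges, and write each edge as a tuple. For a positive integer $y$ chosen below, let
$$t=ny,\qquad q=2^{ny^2},\qquad\text{so that }2^{t^2}=q^n.$$
Arrange a start element, the vertices, the edges and $t$ padding elements in one directed cycle. The component has three kinds of facts.

- *Frame facts*, of weight $\sigma$. For each $z$ on the cycle with successor $z'$, there is a fact $\mathrm{Start}(z,z')$, $\mathrm{Vertex}(z,z')$, $\mathrm{Edge}(z,z')$ or $\mathrm{Pad}(z,z')$, according to the kind of $z$. For each edge $e=(x_1,\dots,x_r)$, there are also the facts $\mathrm{Inc}_i(e,x_i)$ for $i\in[r]$.
- *Value facts* $\mathrm{Val}(x,(x,i))$ for $x\in V$ and $i\in[q]$, of weight $\sigma/q$.
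- *Main facts* $\mathrm{Main}((x_1,i_1),\dots,(x_r,i_r),\mathit{id})$ for $(x_1,\dots,x_r)\in H$ and $i_1,\dots,i_r\in[q]$, of weight $\sigma/q^r$. Each has its own identifier.

Let $h$ be the number of frame facts plus $v+n$, and put $\sigma=2^{-k}/h$. The component then has total weight $2^{-k}$, so the TI-PDB exists. For fixed $k$, we have $h\log(1/\sigma)=O(y\log y)$. We can therefore choose $y$ so large that
$$\sigma^h\ge1/q\qquad\text{and}\qquad(kn2^{n+1})^n\le q.\tag{1}$$

For $a\colon V\to[q]$, let $D_a$ consist of all frame facts of the component, together with the $v$ value facts and the $n$ main facts that agree with $a$. Call these instances *good*. Each has weight $\sigma^hq^{-v-rn}$.

Among the possible worlds, the good ones are defined by an FO-sentence $\gamma$ that says the following.

- The target of every cycle fact has an outgoing cycle fact, and there is exactly one Start fact. Thus the cycle facts form exactly one complete cycle.
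- Each $\mathrm{Inc}_i$ is a function whose domain is the set of edges on this cycle. Val is a function whose domain is the set of vertices on it.
- The ordinary parts of the main facts are exactly the images of the edges under Val.

Our soft constraint is
$$\varphi(x,x')=\gamma\wedge\exists z\,\mathrm{Pad}(x,z)\wedge\exists z\,\mathrm{Pad}(x',z).$$
It has $t^2$ answers on a good instance, and none otherwise. Hence
$$Z(\theta)=P(\neg\gamma)+P(\emptyset)\sum_k\sigma^hq^{(\theta-r)n}.$$
Since $1/q\le\sigma^h\le2^{-k}$ and $n\ge k$, part 1 follows.

Now fix $\theta\in[1,r]$ and let $\kappa=P(\emptyset)/Z(\theta)>0$. Every good instance satisfies
$$P_{\mathcal M_\theta}(D_a)\ge\kappa\,q^{-(r-1)n-v-1}.\tag{2}$$
Suppose that $\mathcal M_\theta=\Phi(\mathcal J)$, where the TI-PDB $\mathcal J$ has arities at most $c\geq 1$ and marginals with sum $\Lambda$.

**Claim 3.3.** *For all large $k$, some good instance $D_a$ of component $k$ satisfies $\Pr_{J\sim\mathcal J}(\Phi(J)=D_a)\le q^{1-(r-1)n-n/c}$.*

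*Proof.* Let $k\ge\max(c,c^c\Lambda)$ be so large that component $k$ contains no constant of $\Phi$.

For $B\subseteq H$ with $1\le|B|\le c$, consider the tuple of identifiers of those main facts of $D_a$ that belong to edges in $B$. Let $\mu_B(a)$ be the sum of the marginals of all facts of $\mathcal J$ that contain every entry of this tuple. The tuple determines, and is determined by, the restriction of $a$ to the vertices covered by $B$. A fact of $\mathcal J$ contains at most $c^c$ such tuples. By Lemma 3.2, the average of $\mu_B(a)$ over all $a$ is therefore at most $kq^{-(r-1)|B|-1}$.

Markov's inequality and a union bound give an assignment $a$ with
$$\mu_B(a)\le k2^{n+1}q^{-(r-1)|B|-1}\qquad\text{for all such }B.$$

If $\Phi(J)=D_a$, then all $n$ identifiers of $D_a$ occur in $J$. Assign each of them to a fact of $J$ that contains it. This partitions $H$ into at least $n/c$ sets of size at most $c$, which are witnessed by distinct facts. By independence, a fixed partition is witnessed with probability at most $\prod_B\mu_B(a)$. There are at most $n^n$ partitions, so the claim follows from (1). ∎

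Combining the claim with (2) gives $\kappa\le q^{v+2-n/c}$. The exponent is at most $v(3-k/c)$, so the right-hand side tends to 0 as $k\to\infty$. This is a contradiction. ∎

**Remark 3.4.** For $r\ge2$ and $1\le\theta<r$, Hölder's inequality and $Z(r)<\infty$ show that all size moments of $\mathcal M_\theta$ are finite. Moreover, the only property of $\Phi$ that we used is that its output values come from its input or from a fixed finite set.

## 4 Counting in Conditional Views

In this section, we prove the lemma behind both positive results. The finite reduction spends one auxiliary fact on every answer to a soft constraint. We use a single *header* fact instead. It announces the number $x$ of answers and carries the whole factor $2^{\theta x}$.

First-order logic cannot check this announcement unaided, but it can count up to $(\log n)^2$. We therefore mark roughly every $(\log n)^2$-th answer with an auxiliary fact. Each marker costs a factor $n^{-O(1)}$, so all markers together cost only $2^{-O(x/\log n)}$. Any exponential decay in $x$ pays for this.

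For $n\ge1$, the *scale* $N=N(n)$ is the least power of 16 with $N\ge\max(n,16)$. We write $\lambda=\log N$.

**Definition 4.1** (Blocks and Configurations). Fix a schema and constants $c,d$. At scale $N$, an *entry* consists of a *position* in $\{0,\dots,N-1\}$, a fact, and a *tag* in $\{0,\dots,N-1\}^d$. A *block* is a non-empty set of at most $c$ entries with distinct positions. A *block system* assigns weights $u_N(\beta)\ge0$ to the blocks of each scale, such that
$$\sup_N\sum_\beta u_N(\beta)<\infty.$$
A *configuration* $\Gamma$ of size $n$ is a set of blocks of scale $N(n)$ and positive weight. It has $n$ entries, which occupy the positions $0,\dots,n-1$ and carry distinct facts. We write $D(\Gamma)$ for the set of these facts, and $u(\Gamma)=\prod_{\beta\in\Gamma}u_N(\beta)$.

We regard $\Gamma$ as a two-sorted structure. One sort holds the domain elements, and the other is $(\{0,\dots,N-1\},<,+,\times)$. The relations list the entries and say which positions share a block. *Definable* means definable in this structure by an FO-formula that does not depend on $\Gamma$. A *statistic* is a function $\Gamma\mapsto|X(\Gamma)|$, where $X$ is a definable relation on the number sort.

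For every FO-formula $\varphi$, the number $|\varphi(D(\Gamma))|$ is a statistic. Indeed, we can code each element by the position and attribute of its first occurrence, and reserve codes for the remaining constants.

**Lemma 4.2.** *Fix a block system, a definable class $\mathcal C$ of configurations and a tuple $\mathrm{st}$ of $t$ statistics. Let $g\colon\mathbb N\times\mathbb N^t\to[0,\infty)$ and $\delta>0$ satisfy*
$$g(n,x)\le2^{-\delta(n\log n+|x|)}\tag{3}$$
*for all large $n$ and all $x$. Let $\mathcal D$ be a PDB and $\kappa>0$ such that for all sufficiently large instances $D$,*
$$\kappa P_{\mathcal D}(D)=\sum_{\Gamma\in\mathcal C,\ D(\Gamma)=D}u(\Gamma)\,g(|D|,\mathrm{st}(\Gamma)).\tag{4}$$
*Then $\mathcal D\in\mathsf{FO(TI)}$.*

*Proof.* By padding, we may assume that the relations $X_1,\dots,X_t$ behind the statistics have the same arity $e\geq 1$. We read them as subsets of $\{0,\dots,N^e-1\}$. Let $n_0$ be a sufficiently large constant.

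We identify the natural numbers with elements of the universe. Every attribute below has a fixed role, so it does no harm that these elements may also occur as data.

We introduce five kinds of weighted facts. The first four carry their scale $N$ in a separate attribute. All other numbers in them are written as fixed-length tuples of digits in base $K=N^{1/4}$.

1. *Table facts.* For each of the $\sqrt N$ pairs of digits, one fact lists the pair, its sum, its product, and the next pair in a fixed cyclic order. Its weight is $1/N$.
2. *Block facts.* For each block $\beta$ of positive weight, one fact lists its entries in order of position. Its weight is $\lambda^{-2|\beta|}u_N(\beta)$.
3. *Markers* $\mathrm{Mark}_i(j,y)$, for $i\in[t]$, $1\le j\le N^e$ and $0\le y<N^e$. Each has weight $N^{-2e-1}$.
4. *Headers* $\mathrm{Head}(n,x)$, for $n\ge n_0$ with $N(n)=N$ and $x\in\{0,\dots,N^e\}^t$. The weight is
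$$g(n,x)\cdot N^{\sqrt N}\cdot\lambda^{2n}\cdot N^{(2e+1)\sum_i\lfloor x_i/\lambda^2\rfloor}.$$
5. *Small facts.* For each $D$ with $|D|<n_0$, one fact lists all of $D$. Its weight is $\kappa P_{\mathcal D}(D)$.

In kinds 2 and 5, the relation symbol records the relation symbols of the listed facts. The resulting schema is finite.

**Claim 4.3.** *These weights are summable.*

*Proof.* At scale $N$, the first three kinds have total weights $N^{-1/2}$, $O(\lambda^{-2})$ and $t/N$. Each of these is summable over the powers of 16.

For a header, the logarithm of the factor following $g(n,x)$ is at most
$$\lambda\sqrt N+2n\log\lambda+(2e+1)|x|/\lambda\le\tfrac\delta2(n\log n+|x|),$$
if $n_0$ is large enough. By (3), the header has weight at most $n^{-\delta n/2}$. There are only polynomially many headers for each $n$.

The small facts have total weight at most $\kappa$. ∎

Let $\Gamma\in\mathcal C$ have size $n\ge n_0$, and put $x=\mathrm{st}(\Gamma)$. Its *encoding* consists of the following facts of scale $N(n)$:

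- all table facts, the block facts of $\Gamma$, and $\mathrm{Head}(n,x)$;
- the markers $\mathrm{Mark}_i(j,y_{ij})$ for $1\le j\le\lfloor x_i/\lambda^2\rfloor$, where $y_{ij}$ is the $(j\lambda^2)$-th smallest member of $X_i(\Gamma)$.

The header cancels all auxiliary factors, so the encoding has weight exactly $u(\Gamma)g(n,x)$.

**Claim 4.4.** *Among the finite sets of the facts above, the encodings are FO-definable.*

*Proof.* Require that there is no small fact, that all facts have the same scale, and that there is exactly one header $\mathrm{Head}(n,x)$. Require that some table fact is present, and that every table fact is accompanied by its successor. Then the table is complete. By Theorem 2.6, we can define the number sort, arithmetic on tuples, and $\lambda$.

We can now say that the block facts form a configuration $\Gamma\in\mathcal C$ of size $n$. For each $i$, put $k_i=\lfloor x_i/\lambda^2\rfloor$ and $y_{i0}=-1$, and require that

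- $\mathrm{Mark}_i$ is the graph of an increasing function $j\mapsto y_{ij}$ from $[k_i]$ to $X_i(\Gamma)$;
- every interval $(y_{i,j-1},y_{ij}]$ contains exactly $\lambda^2$ members of $X_i(\Gamma)$;
- exactly $x_i-k_i\lambda^2$ members of $X_i(\Gamma)$ exceed $y_{ik_i}$.

These conditions count only up to $\lambda^2$, so they are first-order by Theorem 2.6. They hold exactly when $x_i=|X_i(\Gamma)|$ and the markers are the prescribed ones. ∎

Let $\chi$ accept the encodings and the instances that consist of one small fact. Let $\Phi$ unpack the facts listed in block facts and small facts. By (4), Observation 2.2 applies. ∎

## 5 Power of Tuple-Independent Representations under Soft Constraints

In this section, we prove the positive results. By Lemma 2.5, we may assume in both proofs that the network is over a TI-PDB with fact set $F$ and positive weights $w_f$ of finite sum $\Lambda$. A *listing* of an instance $D\subseteq F$ of size $n$ is one of its $n!$ enumerations $(f_0,\dots,f_{n-1})$.

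### 5.1 Penalties

**Theorem 5.1.** *Let $\mathcal M$ be a network over a PDB in $\mathsf{FO(TI)}$. If no entry of $\theta$ is positive, then $\mathcal M_\theta\in\mathsf{FO(TI)}$.*

The penalties supply the decay in $|x|$ that (3) asks for. The decay in $n\log n$ comes from storing facts in pairs, because an instance can be paired up in many ways.

*Proof.* Discard the constraints of weight zero. We use no tags. For $f,f'\in F$, give the block $\{(2i,f),(2i+1,f')\}$ weight $w_fw_{f'}/N$, and give $\{(2i,f)\}$ weight $w_f/N$. All other blocks have weight zero. The total weight at each scale is at most $\Lambda^2+\Lambda$.

Configurations correspond bijectively to listings, and a listing of $D$ gives a configuration of weight $N^{-\lceil n/2\rceil}w(D)$. Let $\mathcal C$ contain the configurations with $D(\Gamma)\models\psi$. Take the statistics $\#(D(\Gamma))$, and put
$$g(n,x)=2^{\theta\cdot x}N^{\lceil n/2\rceil}/n!.$$
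Since $N^{\lceil n/2\rceil}/n!=2^{-\frac12n\log n+O(n)}$ and all entries of $\theta$ are negative, (3) holds. For $D\subseteq F$ with $D\models\psi$, the right-hand side of (4) is $w(D)2^{\theta\cdot\#(D)}$. For all other $D$, it is zero. Now apply Lemma 4.2. ∎

### 5.2 Arbitrary Weights

The following is our main result.

**Theorem 5.2.** *Let $\mathcal M$ be a network over an FO-view of a TI-PDB of width at most $r$. If $Z(r\theta+\varepsilon\mathbf 1)<\infty$ for some $\varepsilon>0$, then $\mathcal M_\theta\in\mathsf{FO(TI)}$.*

A header cannot carry a large reward, so the blocks have to earn it. We cut every listing into clusters of bounded size and raise the weight of each cluster by a *bonus*, while keeping the weights summable.

There are two sources of bonuses. The first is a rare value shared within a cluster. The second is the convergence assumption, which forces the isomorphic copies of a highly rewarded instance to have small total weight. We average the two resulting bounds, giving the second a coefficient just below $1/r$. To obtain exact probabilities, we make the clustering canonical and verifiable.

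*Proof.* By assumption,
$$\widetilde Z=\sum_{D\subseteq F,\ D\models\psi}w(D)\,2^{(r\theta+\varepsilon\mathbf 1)\cdot\#(D)}<\infty.\tag{5}$$
Let $\|\theta\|=\max_j|\theta_j|$. Choose $\eta\in(0,\frac12]$ with $\eta\|\theta\|\le\varepsilon/(4r)$, and put
$$L=\lceil4/\eta\rceil,\qquad c=L\big((2r+2)L\big)^L,\qquad\delta_0=\min\{\eta/4,\ \varepsilon/(4r)\}.$$
The number $|\#(D)|$ is polynomially bounded in $|D|$. So there is a fixed positive integer $d_0$ such that $M=N^{d_0}$ satisfies $M>\lambda$ and
$$M/2\ge\theta\cdot\#(D)+\delta_0\big(n\lambda+|\#(D)|\big)\qquad\text{whenever }|D|=n.\tag{6}$$
Throughout, $n$ is sufficiently large. Constants in $O(\cdot)$ depend neither on the scale nor on the instance.

For an ordinary element $v$, let $m(v)>0$ be the total weight of the facts of $F$ that contain it. Then $\sum_vm(v)\le r\Lambda$. The *level* of $v$ at scale $N$ is
$$\ell(v)=\min\big\{M,\ \max\{\lambda,\lfloor\log(1/m(v))\rfloor\}\big\}.$$
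Call $v$ *rare* if $\ell(v)>\lambda$. We have
$$1/m(v)\ge2^{\ell(v)}\ \text{ if $v$ is rare},\qquad m(v)\ge2^{-\ell(v)-1}\ \text{ if }\ell(v)<M.\tag{7}$$
Any fixed element is not rare for large $n$. We may therefore assume that no constant of the constraints is rare or is the identifier of a fact containing a rare element.

**Step 1: Clusters.** Fix a listing $(f_0,\dots,f_{n-1})$ of an instance $D\subseteq F$ with $D\models\psi$, and let $x=\#(D)$. We define a multigraph $G$ on the positions, with two kinds of edges.

- An *order edge* of level $\lambda$ joins $i$ and $i+1$.
- For each rare $v$, a *join edge* with label $v$ and level $\ell(v)$ joins any two successive positions whose facts contain $v$.

The graph is connected and has degree at most $2r+2$. We name an edge by its smaller endpoint $i$ and a *slot*. The slot is 0 for an order edge, and otherwise it is the first attribute of $f_i$ that holds the label. For a set of edges, $\ell(\cdot)$ denotes the sum of their levels.

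We build a forest $T$ by a variant of Kruskal's algorithm. Call a component *small* if it has fewer than $L$ positions. Scan the edges by decreasing level, breaking ties by name. Accept an edge if it joins two different current components, at least one of which is small.

An accepted edge is *early* if the component it creates is small, and *late* otherwise. The components of the forest of early edges are called *atoms*. A small component contains only early edges. Once a late edge is attached to it, no further early edge touches it, so it is an atom.

The *child* of a late edge is its small side at the time of acceptance. If both sides are small, we take the side of the larger endpoint. Its *parent* is the atom of the other endpoint. Each atom is a child at most once, so the atoms form a rooted forest. The *class* of a late edge is the depth of its child modulo $L$, where roots have depth 0.

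For $0\le j<L$, let $S_j$ be the sum of the levels of the late edges of class $j$. Let $T^j$ be $T$ without these edges. A component of $T^j$ spans at most $L$ generations of atoms. Each atom has fewer than $L$ positions and fewer than $(2r+2)L$ children, so the component has at most $c$ positions.

Let $j^*$ be the least index that minimizes $S_j$, and put $T^*=T^{j^*}$. The components of $T^*$ are the *clusters*.

An ordinary element of a cluster $C$ is *private* if it is rare and occurs in no other cluster. Otherwise it is *exposed*. Its *price* in $C$ is $\lambda$ if it is private, and its level if it is exposed. Let $\mathrm{cost}(C)$ be the sum of the prices of the distinct ordinary elements of $C$. Let $o(C)$ be the number of order edges of $T^*$ in $C$.

**Claim 5.3.** *There are numbers $Y$ and $E$ such that*
$$Y\ge n\lambda,\qquad\sum_jS_j\le Y,\qquad(1-2/L)\,Y\le E\le\ell(T^*),\tag{8}$$
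$$\sum_C\big(\mathrm{cost}(C)-\lambda\,o(C)\big)\le rY-E.\tag{9}$$

*Proof.* For $z\in[M]$, let $G_z$ and $T_z$ consist of the edges of level at least $z$ in $G$ and $T$. Thus $T_z$ is the forest at an intermediate stage of the scan. Let $Y_z$ be the set of positions whose component in $T_z$ is not small. Let $e_z$ be the number of edges of $T^*\cap T_z$ inside $Y_z$. Put
$$Y=\sum_z|Y_z|,\qquad E=\sum_ze_z.$$

An edge of $G_z$ that leaves a small component of $T_z$ would have been accepted. So every small component of $T_z$ is a component of $G_z$. It also lies within one cluster, because its edges are early.

For $z\le\lambda$, the graph $G_z=G$ is connected, and hence $|Y_z|=n$. This gives $Y\ge n\lambda$.

The forest $T_z$ has between $(1-1/L)|Y_z|$ and $|Y_z|$ edges inside $Y_z$, and these include all its late edges. Summing over $z$ yields $\sum_jS_j\le Y$ and
$$E\ge(1-1/L)Y-S_{j^*}\ge(1-2/L)Y.$$
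Each edge of $T^*$ is counted in $E$ at most as often as its level, so $E\le\ell(T^*)$. This proves (8).

For (9), let $\pi_z$ be the number of pairs $(C,v)$ such that $v$ has price at least $z$ in $C$. Then $\sum_C\mathrm{cost}(C)=\sum_z\pi_z$. Since $T^*$ is a forest, every ordinary element $v$ of a cluster $C$ satisfies
$$1\le|\{i\in C: v\text{ occurs in }f_i\}|-|\{\text{edges of $T^*$ in $C$ with label }v\}|.\tag{10}$$

For $z\le\lambda$, sum (10) over all pairs $(C,v)$. The forest $T^*$ has $e_z-\sum_Co(C)$ join edges, so
$$\pi_z\le r|Y_z|-e_z+\sum_Co(C).$$

Now let $z>\lambda$. Let $U$ be the set of elements of level at least $z$ that occur at a position in $Y_z$. They occur only in $Y_z$, because $Y_z$ is a union of components of $G_z$. Every edge counted by $e_z$ has its label in $U$.

An element of price at least $z$ is rare and exposed, so it occurs in two clusters. Its positions are connected in $G_z$ and therefore cannot lie in a small component of $T_z$. Hence it belongs to $U$. Summing (10) over the pairs with $v\in U$ gives $\pi_z\le r|Y_z|-e_z$.

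Adding these bounds over all $z$ proves (9). ∎

**Step 2: Two measures.** Let $\mathbf f$ range over the tuples of between 1 and $c$ facts from $F$. Write $w(\mathbf f)$ for the product of their weights, and $\mathbf f_C$ for the facts of a cluster $C$ in order of position. We define two measures on these tuples. Neither depends on the listing.

The first measure is
$$\mu(\mathbf f)=w(\mathbf f)\sum_H\prod_{e\in H}\frac1{m(v_e)}.$$
Here $H$ ranges over the forests on the indices of $\mathbf f$ in which each edge $e$ is labelled by an ordinary element $v_e$ common to its two facts. The forest without edges shows that $\mu\ge w$.

The total mass of $\mu$ is finite. To see this, fix the length of $\mathbf f$, a rooted unlabelled forest, and for each edge the attribute of the parent fact that holds its label. There are finitely many such choices. Now sum over the facts from the leaves upwards. Each non-root contributes at most $\sum_{f\ni v}w_f/m(v)=1$, and each root at most $\Lambda$.

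The second measure $\nu_N$ depends on the scale. A *template* $\sigma$ is a tuple of between 1 and $c$ expressions $R(t_1,\dots,t_k)$, with identifier attributes omitted. Each $t_i$ is an ordinary element or one of $rc$ fixed variables.

A *completion* of $\sigma$ maps its variables injectively to rare elements that do not occur in $\sigma$, so that each expression becomes a fact of $F$ once its identifier is restored. Its weight is $w(\mathbf f)$ for the resulting tuple $\mathbf f$. It *avoids* a set $A$ if no variable is mapped into $A$. Let $W(\sigma,A)<\infty$ be the total weight of the completions that avoid $A$, and put
$$W(\sigma)=\min_{|A|\le rN}W(\sigma,A).$$
The minimum is attained. Indeed, a minimizing sequence of sets has a pointwise convergent subsequence, the limit has at most $rN$ elements, and dominated convergence applies. Fix a minimizer $A_\sigma$.

Let $\nu_N(\mathbf f)$ be the probability that the following experiment outputs $\mathbf f$. The experiment fails if a step is impossible, and also with any probability left unassigned.

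1. Choose uniformly one of the finitely many pairs consisting of a template without elements and a subset of its variables. Replace each variable of the subset independently, choosing $v$ with probability $m(v)/(r\Lambda)$.
2. Given the current template $\sigma$, toss a fair coin.
   - On heads, choose a completion that avoids $A_\sigma$, with probability equal to its weight divided by $W(\sigma)$. Output the resulting tuple.
   - On tails, choose one of the $rc$ variables uniformly, and choose an element of $A_\sigma$, each with probability $1/(rN)$. Substitute the element for the variable and repeat step 2.

By construction, $\nu_N$ has total mass at most 1.

**Claim 5.4.** *If $G$ has no edge of level $M$, then*
$$\sum_C\log\frac{\nu_N(\mathbf f_C)}{w(\mathbf f_C)}\ge r\,\theta\cdot x+\varepsilon|x|-\sum_C\mathrm{cost}(C)-O(n).$$

*Proof.* For a cluster $C$, start from the template obtained from $\mathbf f_C$ by replacing its private elements with distinct variables. As long as a replaced element lies in $A_\sigma$ for the current template $\sigma$, put that element back. The process ends with a template $\sigma_C$, which has, say, $k_C$ variables. The tuple $\mathbf f_C$ results from a completion of $\sigma_C$ that avoids $A_{\sigma_C}$. In particular, $W(\sigma_C)>0$.

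The experiment can follow this process. Up to a constant factor, the probability that it does so and outputs $\mathbf f_C$ is the product of

- $m(v)$ for each exposed element $v$,
- $1/N$ for each private element that was put back, and
- $w(\mathbf f_C)/W(\sigma_C)$.

An exposed element either is not rare or labels an edge of $G$, so its level is below $M$. By (7),
$$\log\frac{\nu_N(\mathbf f_C)}{w(\mathbf f_C)}\ge-\mathrm{cost}(C)+\lambda k_C-\log W(\sigma_C)-O(1).\tag{11}$$

We now construct isomorphic copies of $D$. Complete the templates $\sigma_C$ one after another. Each completion has to avoid all elements that occur in any of the templates, and all values chosen earlier. The variables stand for distinct elements of $D$ that occur in no template, so at most $rn\le rN$ elements are forbidden at any time. The total weight of these sequences of completions is therefore at least $\prod_CW(\sigma_C)$.

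Each sequence defines an injective map on the ordinary elements of $D$. This map extends to an isomorphism from $D$ onto an instance $D'\subseteq F$, and $w(D')$ is the weight of the sequence. The elements that are moved, as well as their images, are rare or are identifiers of facts with a rare element. None of them is a constant of the constraints. Hence $D'\models\psi$ and $\#(D')=x$.

A given $D'$ arises from at most $(rN)^{\sum_Ck_C}$ sequences, since every variable takes an ordinary value of $D'$. By (5),
$$\widetilde Z\ge2^{r\theta\cdot x+\varepsilon|x|}\prod_C(rN)^{-k_C}W(\sigma_C).$$
As $\sum_Ck_C\le rn$, this says that
$$\sum_C\big(\lambda k_C-\log W(\sigma_C)\big)\ge r\,\theta\cdot x+\varepsilon|x|-O(n).$$
Summing (11) over the clusters completes the proof. ∎

**Step 3: Bonuses.** For a non-empty set $Q$ of at most $c$ positions, let $\mathrm{adj}(Q)$ be the number of $i$ with $i,i+1\in Q$. If these positions carry the facts $\mathbf f$, their *bonus* is the non-negative integer
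$$b(Q,\mathbf f)=\min\Big\{cM,\ \lambda\,\mathrm{adj}(Q)+\Big\lfloor\log\frac{\mu(\mathbf f)+\nu_N(\mathbf f)}{w(\mathbf f)}\Big\rfloor\Big\}.$$
The set $Q$ consists of $|Q|-\mathrm{adj}(Q)$ maximal intervals, and at most $(cN)^k$ such sets consist of $k$ intervals. Therefore
$$\sum_{Q,\mathbf f}N^{-|Q|}w(\mathbf f)2^{b(Q,\mathbf f)}\le\sum_QN^{\mathrm{adj}(Q)-|Q|}\sum_{\mathbf f}\big(\mu(\mathbf f)+\nu_N(\mathbf f)\big)=O(1).\tag{12}$$

**Claim 5.5.** *The total bonus $B=\sum_Cb(C,\mathbf f_C)$ satisfies*
$$B\ge\theta\cdot x+\delta_0(n\lambda+|x|)\qquad\text{and}\qquad\sum_jS_j\le2B.$$

*Proof.* The join edges of $T^*$ in $C$ form one of the forests in the definition of $\mu(\mathbf f_C)$. Also $o(C)\le\mathrm{adj}(C)$, and the levels of the edges of $T^*$ in $C$ sum to an integer below $cM$. By (7), the bonus of $C$ is at least this sum. With (8), we obtain
$$B\ge\ell(T^*)\ge E\ge Y/2,\tag{13}$$
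which gives the second assertion.

For the first assertion, suppose that $G$ has an edge of level $M$. Then the first edge scanned has level $M$ and is accepted, so $B\ge\ell(T^*)\ge(1-1/L)\ell(T)\ge M/2$. If some cluster has bonus $cM$, then again $B\ge M/2$. In both cases, (6) finishes the proof.

In the remaining case, Claim 5.4 and (9) yield
$$B\ge\sum_C\Big(\lambda\,o(C)+\log\frac{\nu_N(\mathbf f_C)}{w(\mathbf f_C)}-1\Big)\ge E-rY+r\,\theta\cdot x+\varepsilon|x|-O(n).$$
Let $\alpha=(1-\eta)/r$. Multiply this inequality by $\alpha$, and add $1-\alpha$ times the inequality $B\ge E$ from (13). This gives
$$\begin{aligned}
B&\ge E-(1-\eta)Y+(1-\eta)\,\theta\cdot x+\alpha\varepsilon|x|-O(n)\\
&\ge\theta\cdot x+\Big(\eta-\frac2L\Big)Y+\Big(\frac\varepsilon{2r}-\eta\|\theta\|\Big)|x|-O(n)\\
&\ge\theta\cdot x+\frac\eta2\,n\lambda+\frac\varepsilon{4r}|x|-O(n).
\end{aligned}$$
For large $n$, the term $O(n)$ is at most $\eta n\lambda/4$. ∎

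**Step 4: The representation.** We now define a block system. The tag of an entry contains

- the levels of the ordinary elements of its fact,
- the bonus of its block, and
- a *colour*, which consists of a set of slots and two residues modulo $L$, called the *depth* and the *offset*.

All numbers involved are polynomially bounded in $N$, so the tags have a fixed length. A block with positions $Q$ and facts $\mathbf f$ from $F$ has weight $N^{-|Q|}w(\mathbf f)2^{b(Q,\mathbf f)}$ if its levels and its bonus are recorded correctly. The colours are arbitrary. All other blocks have weight zero. There are only constantly many colours, so this is a block system by (12).

For a listing and $0\le j<L$, let $\Gamma_j$ be the configuration whose blocks are the components of $T^j$. Its colour at position $i$ consists of the slots of the edges of $T$ with smaller endpoint $i$, the depth modulo $L$ of the atom of $i$, and the offset $j$. Let $\mathcal C$ contain these configurations for all $j$ and all listings of instances that satisfy $\psi$.

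**Claim 5.6.** *The class $\mathcal C$ is definable. On $\mathcal C$, the total bonus of the blocks, the numbers $S_0,\dots,S_{L-1}$ and the offset are given by statistics.*

*Proof.* In every configuration, the recorded levels are correct. So $G$ and its scanning order are definable. Require that the recorded slots name edges of $G$, and let $T'$ be the set of these edges.

For an edge $e$, consider the edges of $T'$ that precede $e$. Whether an endpoint of $e$ has a small component with respect to them is a first-order property. If it does, that component is definable by paths of bounded length. We can thus require, for every $e$, that $e\in T'$ if and only if the acceptance rule accepts $e$ given the preceding edges of $T'$. By induction along the scan, this holds exactly when $T'=T$.

Early and late edges, atoms, children and parents are now definable in the same way. Require that the recorded depth is constant on atoms, is 0 on atoms that are not children, and increases by 1 modulo $L$ from parent to child. This forces the correct depths.

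Finally, require that all offsets have the same value $j$, that the facts satisfy $\psi$, and that two positions share a block exactly when $T^j$ joins them by a path of length less than $c$. These conditions define $\mathcal C$.

The total bonus is the number of pairs $(i,z)$ such that $i$ is the first position of a block and $z$ is a non-negative integer below its bonus. The number $S_k$ counts the pairs $(e,z)$ such that $e$ is a late edge of class $k$ and $0\le z<\ell(e)$. The offset $j$ counts the numbers below $j$. ∎

We apply Lemma 4.2 with the statistics $(x,B,S_0,\dots,S_{L-1},j)$, where $x=\#(D(\Gamma))$ and $B$ is the total bonus. Put
$$g(n,x,B,S_0,\dots,S_{L-1},j)=2^{\theta\cdot x-B}\,N^n/n!$$
if these are the statistics of $\Gamma_{j^*}$ for some listing of an instance of size $n$ that satisfies $\psi$. Otherwise, put $g=0$.

To check (3), suppose that $g\ne0$ and let $\Delta=B-\theta\cdot x$. By Claim 5.5, $\Delta\ge\delta_0(n\lambda+|x|)$. Hence $B\le\Delta+\|\theta\|\,|x|=O(\Delta)$, and
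$$n\log n+|x|+B+\sum_kS_k+j=O(\Delta).$$
Since $N^n/n!=2^{O(n)}$, we have $g\le2^{-\Delta/2}$ for large $n$. This proves (3).

To check (4), note that the statistics determine whether $j=j^*$. So among the $L$ configurations of a listing of $D$, exactly $\Gamma_{j^*}$ contributes. Its contribution is
$$N^{-n}w(D)2^B\cdot2^{\theta\cdot x-B}\,N^n/n!=w(D)\,2^{\theta\cdot\#(D)}/n!.$$
Summing over the $n!$ listings gives $w(D)2^{\theta\cdot\#(D)}$ for $D\subseteq F$ with $D\models\psi$, and zero for all other $D$. This is proportional to $P_{\mathcal M_\theta}(D)$. By Lemma 4.2, $\mathcal M_\theta\in\mathsf{FO(TI)}$, which proves Theorem 5.2. ∎

**Corollary 5.7.**

1. *For the networks of Theorem 3.1 and $\theta\le r$, we have $\mathcal M_\theta\in\mathsf{FO(TI)}$ if and only if $\theta<1$. In Theorem 5.2, the factor $r$ cannot be lowered, and $\varepsilon$ cannot be set to zero.*
2. *Let $\mathcal M$ be a network over a TI-PDB in which every soft constraint has $O(|D|+1)$ answers. Then $\mathcal M_\theta\in\mathsf{FO(TI)}$ for all $\theta$.*

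*Proof.* In part 1, if $\theta<1$, then $r\theta+\varepsilon\le r$ for some $\varepsilon>0$, so Theorem 5.2 applies. Theorem 3.1 covers $1\le\theta\le r$, and its case $\theta=1$ gives both optimality statements.

In part 2, we have $\mathrm E(2^{a|D|})=\prod_f(1+(2^a-1)p_f)<\infty$ for all $a\geq 0$. Thus $Z$ is finite everywhere. ∎

Part 2 covers formulae with one free variable, as well as formulae whose free variables are guarded by an atom.

## 6 Concluding Remarks

We have shown that $\mathsf{FO(TI)}$ is closed under first-order penalties, although the finite reduction is not available. At width $r$, a single reward preserves representability below $1/r$ of its critical weight, and it can destroy representability from that point on.

Two questions remain. First, our lower bound for $r\ge2$ uses an identifier attribute. If all attributes are counted, our results place the optimal factor for arity $a\ge2$ between $a-1$ and $a$, and we have not determined it. Second, Theorem 5.2 is optimal over all networks of a given width, but it does not characterize the representable weights of an individual network. It would be interesting to know whether a better factor holds for restricted constraints, such as conjunctive queries.
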